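# Creation of flux in the restoration of chopped and nodded images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the projected Landweber method, applied to a chopped and nodded image, returns the correct amount of light. We assume exact data, one chopping amplitude and a relaxation parameter smaller than 1/8. If the sky is dark outside the central part of the field, it coincides with the non-negative solution of minimal norm. We prove that, nevertheless, no non-negative initial guess other than the sky itself leads to this solution: every other guess produces too much flux. The central part is delimited sharply by the nodes of the last singular vector of the second-difference matrix, and it tends to about 55% of the field as the field becomes long compared with the amplitude. The excess of flux is unbounded. For a source of bounded width lying $L$ amplitudes from the edges, the iteration started at zero multiplies the flux by at least a constant times $L^{1/12}$, although the Euclidean error of its limit tends to zero as $L\to\infty$.

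## 1. Introduction

At thermal infrared wavelengths a ground-based telescope receives much more radiation from the atmosphere and from its own optics than from the sky. Chopping and nodding cancel this background, at the price of replacing the brightness distribution by a second difference. Along the chopping direction the data are

$$g_m=(\mathbf A\mathbf f)_m=-f_m+2f_{m+K}-f_{m+2K},\qquad m=1,\dots,N, \tag{1}$$

where the integer $K$ is the chopping amplitude. The sky $\mathbf f\ge0$ has $N+2K$ pixels, which we call the *field*.

Bertero, Boccacci, Di Benedetto and Robberto [1] rejected the generalized solution of (1), partly because it does not conserve the *flux* $\Phi(\mathbf f)=\sum_nf_n$, the quantity needed in photometry. They proposed instead the non-negative solution of minimal norm $\mathbf f_+^\dagger$, to be computed by the projected Landweber method

$$\mathbf f^{(k+1)}=P_+\big[\mathbf f^{(k)}+\tau\mathbf A^T(\mathbf g-\mathbf A\mathbf f^{(k)})\big]. \tag{2}$$

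Here $P_+$ sets negative components to zero. For $0<\tau<2/\|\mathbf A\|^2$ and exact data the iterates converge to a non-negative solution, which depends on the initial guess [2]. The choice of a guess leading to $\mathbf f_+^\dagger$ was left open in [1], where zero was presumed to be correct.

Later work reduced the artifacts of (2) by means of several amplitudes [3], boundary conditions [4, 5], median filters [6] and framelets [7]. We have not found any study of the flux of the iterates. Indeed, the errors reported in [1] are computed after the mean of the restoration has been reset to its true value.

In this paper we ask how much light the iteration creates. Throughout, the data are exact and $0<\tau<1/8$, which includes the value $\tau=0.1$ of [1]. We obtain two answers.

* If the sky is confined to the central part of the field, then $\mathbf f_+^\dagger=\mathbf f$, but every non-negative initial guess different from $\mathbf f$ leads to a limit with strictly larger flux. We determine the central part sharply. The same conclusion holds for any number of sources of bounded width, if they are far enough from each other and from the edges.
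* If $\mathbf f^{(0)}=0$ and the source has bounded width, the ratio of restored to true flux grows at least as a power of the number of iterations, up to a level which is at least a power of the distance to the edges.

It is known that projection methods need not select the feasible point nearest to the initial one [8]. Our first result is stronger: the set of initial guesses attracted by the desired solution is a single point. As for the second, (2) is a discrete form of the parabolic biharmonic obstacle problem, whose existence and regularity theory is developed in [9]. Solutions of the biharmonic heat equation change sign [10], and removing negative values is known to spoil conservation of mass in numerical schemes [11]. Power-law changes of mass are known for a second-order equation with a comparison principle [12]. No such principle holds here, and we know of no earlier proof that the gain is unbounded.

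Section 2 reduces the problem to a single second-difference matrix and describes its last singular vector. Section 3 treats the initial guess and section 4 the growth of the flux. Section 5 contains our conclusions. Two technical proofs are given in the appendices.

## 2. Properties of the iteration

Write $N=qK+K_1$ with $0\le K_1<K$. By theorem 2.1 of [1], $\mathbf A$ splits into $K$ independent blocks, one for each residue class of pixels modulo $K$. We call such a class a *chain*. It has $M=q+2$ or $M=q+3$ points, and the iteration acts on each chain separately.

We label the points of a chain by $x=-h,-h+1,\dots,h$, with $h=(M-1)/2$, and set

$$Dv(x)=v(x+1)-2v(x)+v(x-1)\quad(|x|\le h-1),\qquad H=D^TD,\qquad B=I-\tau H.$$

If $d=Dv$ is extended by zero, then $Hv(x)=d(x+1)-2d(x)+d(x-1)$. The null space of $H$ consists of the affine vectors, $\Phi(Hv)=0$ for all $v$, and $\|H\|\le16$. Norms without subscript are Euclidean, and inequalities between vectors are componentwise.

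Let $f$ and $u^k$ be the restrictions of $\mathbf f$ and $\mathbf f^{(k)}$ to the chain, and put $e^k=u^k-f$. Then (2) reads $e^{k+1}=\max\{Be^k,-f\}$. Since $f\ge0$, we get

$$e^{k+1}\ge Be^k,\qquad \Phi(e^{k+1})\ge\Phi(e^k),\qquad |e^{k+1}|\le|Be^k|, \tag{3}$$

$$\|e^{k+1}\|^2\le\|e^k\|^2-\tau(2-16\tau)\|De^k\|^2. \tag{4}$$

In particular the flux never decreases.

If $f$ vanishes at both ends of the chain, every non-negative solution has the form $f+\ell$ with $\ell$ affine and non-negative. In this case $f$ is the non-negative solution of minimal norm.

We shall also use the same operators on $\mathbb Z$, where $H$ is the centred fourth difference and (3), (4) remain valid. We record two elementary facts.

**(F1)** *An eigenvector of $H$ on a chain cannot vanish at both $h-1$ and $h$.* Indeed, the rows $x=h,h-1,\dots$ of $Hv=\mu v$ would successively give $v(x-2)=0$.

**(F2)** *If $w\in\ell^1(\mathbb Z)$ and $Hw\ge0$ on $[x_0,\infty)$, then $w\ge0$ on $[x_0-2,\infty)$.* Let $\nabla$ be the forward difference. On the latter half-line $\nabla^4w\ge0$, and all differences of $w$ tend to zero. Hence $\nabla^3w\le0$, $\nabla^2w\ge0$, $\nabla w\le0$ and $w\ge0$ there.

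Let $\mu_1$ be the smallest positive eigenvalue of $H$ on a chain. Its eigenvector $\varphi$ is the last right singular vector of $D$, the discrete analogue of the first bending mode of a free beam. The following lemma is proved in appendix A.

**Lemma 2.1.** *Let $M\ge4$. The eigenvalue $\mu_1\le6$ is simple, and $\varphi$ can be chosen even, with $D\varphi>0$ and $\Phi(\varphi)=0$. Hence there is a point $a$ of the chain, $0\le a\le h-1$, such that $\varphi(x)<0$ exactly when $|x|\le a$. If $M\ge5$, every point with $|x|\le M/4$ satisfies $|x|\le a$. Finally, $2a/M\to0.55\ldots$ as $M\to\infty$.*

The sign pattern and the zero sum of $\varphi$ give

$$\sum_{|y|\le x}\varphi(y)\le0\quad(x\ge0),\qquad \sum_{y\ge x}\varphi(y)\ge0\quad(x>0). \tag{5}$$

## 3. The initial guess

**Theorem 3.1.** *Consider a chain with $M\ge4$ and a sky $f\ge0$.*

(i) *Suppose that $f(x)=0$ for $|x|\ge a$. For every $u^0\ge0$ different from $f$, the iterates converge to $f+\ell$, where $\ell$ is affine, non-negative and not zero.*

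(ii) *Suppose that $f(x)>0$ for $|x|\le a$ and $f(x)=0$ elsewhere. Then there is a $u^0\ge0$, different from $f$, whose iterates converge to $f$.*

In both cases $f$ is the non-negative solution of minimal norm. Part (ii) shows that the interval allowed in (i) cannot be enlarged by one point on each side.

The proof has two steps. We first reduce the dynamics to a stationary inequality, in the spirit of Perron–Frobenius theory. We then compare the solutions of this inequality with multiples of $\varphi$, by the touching argument familiar from maximum principles.

**Definition 3.1.** A subset $Z$ of a chain is *rigid* if it contains $h-1$ and $h$, and if for every $\mu\in[0,1/\tau]$ the conditions

$$Hv\ge\mu v,\qquad v\ge0\ \text{on }Z,\qquad\Phi(v)\le0 \tag{6}$$

imply $v=0$.

**Lemma 3.1.** *Suppose that $f$ vanishes on a rigid set $Z$, that $u^0\ge0$ and that $u^k\to f$. Then $u^0=f$.*

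*Proof.* By (3), $\Phi(e^k)$ increases to zero, so $\Phi(e^k)\le0$ for all $k$. Moreover $e^k\ge0$ on $Z$ and $\lambda^k:=e^{k+1}-Be^k\ge0$. Consider the bounded non-negative sequence

$$s_k=\sum_{x\in Z}e^k(x)+\Phi(\lambda^k).$$

There is a constant $C_0$, independent of $k$, such that

$$\|e^k\|\le C_0(s_k+\dots+s_{k+M-1}). \tag{7}$$

To see this, it suffices to check that the linear map sending $(e^k,\lambda^k,\dots,\lambda^{k+M-1})$ to the vectors $e^{k+j}|_Z$, $\lambda^{k+j}$, $0\le j<M$, is injective. For an element of its kernel, $B^je^k$ vanishes on $Z$ for all $j<M$. By the Cayley–Hamilton theorem, the $H$-invariant subspace generated by $e^k$ then vanishes on $Z$. By (F1) this subspace contains no eigenvector, so it is zero.

Next, (6) implies $v=0$ for $\mu<0$ as well. Summing the first inequality gives $\Phi(v)\ge0$, hence $\Phi(v)=0$ and $Hv=\mu v$, whereas $H$ is positive semidefinite. By compactness there is therefore a constant $C_1$ such that, for $|\mu|\le1/\tau$,

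$$\tau Hv\ge\tau\mu v+w,\quad v\ge0\ \text{on }Z,\quad\Phi(v)\le0\qquad\Longrightarrow\qquad\|v\|\le C_1\|w\|. \tag{8}$$

Let $z_0\ge1$ be the radius of convergence of $\sum s_kz^k$. For $1/2\le z<z_0$ the series $V_k=\sum_{j\ge0}z^je^{k+j}$ and $\Lambda_k=\sum_{j\ge0}z^j\lambda^{k+j}$ converge, by (7). They satisfy

$$\tau HV_k=(1-1/z)V_k+\Lambda_k+e^k/z.$$

Since $\Lambda_k\ge0$, (8) bounds $\|V_k\|$ by $C_1\|e^k\|/z$. The identity then gives a bound of the same form for $\|\Lambda_k\|$. Using (7) we obtain

$$\sum_{j\ge0}z^js_{k+j}\le\frac{C_2}{z}(s_k+\dots+s_{k+M-1}), \tag{9}$$

with $C_2\ge1$ independent of $k$ and $z$.

Suppose that $z_0<\infty$. By (9) the tails $S_k=\sum_{i\ge k}s_iz^i$ satisfy $S_k\le2^MC_2(S_k-S_{k+M})$. Thus $S_{k+M}\le\theta S_k$, with $0<\theta<1$ independent of $z$. The radius of convergence is then at least $z\theta^{-1/M}$, which exceeds $z_0$ when $z$ is close to $z_0$. This is a contradiction.

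Hence $z_0=\infty$. Taking $z>C_2$ in (9) gives $s_0=\dots=s_{M-1}=0$, and (7) gives $e^0=0$. □

**Lemma 3.2.** *The set $Z=\{x:|x|\ge a\}$ is rigid.*

*Proof.* Let $v$ satisfy (6) with $\mu\ge0$. Assume first that $v$ is even and not zero. It then has a negative value at some point with $|x|<a$.

For $t\ge0$, to be chosen, put $w=v-t\varphi$ and let $d$ be $Dw$ extended by zero. Then $\Phi(w)\le0$ and $Hw\ge\mu w+t(\mu-\mu_1)\varphi$. We shall choose $t$ so that $w\ge0$ everywhere. This forces $v=t\varphi$. Since $v(a)\ge0>\varphi(a)$, it follows that $t=0$ and $v=0$, a contradiction.

*Case $\mu\le\mu_1$.* Let $t>0$ be the maximum of $v/\varphi$ on $|x|\le a$. It is attained at a point $x_0$ with $0\le x_0\le a-1$. Thus $w\ge0$ on $[-a,a]$ and $w(x_0)=0$, so that $d(x_0)\ge0$ and $w(x_0+1)\ge w(x_0)$. Summing the inequality for $Hw$ over $|y|\le x$ and using (5), we find

$$2\,[d(x+1)-d(x)]\ge\mu\sum_{|y|\le x}w(y)\qquad(x\ge0). \tag{10}$$

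Suppose, for some $x$ with $x_0+1\le x\le h-1$, that $w\ge0$ on $[-x,x]$, $w(x)\ge w(x-1)$ and $d(x-1)\ge0$. By (10), $d(x)\ge d(x-1)\ge0$. Hence $w(x+1)\ge w(x)$, and the three properties hold at $x+1$. They hold at $x_0+1$, so $w\ge0$ on the whole chain.

*Case $\mu>\mu_1$.* Let $t\ge0$ be the minimum of $v/\varphi$ on $\{\varphi>0\}$. It is attained at a point $x_0\ge a+1$. Thus $w\ge0$ on $Z$ and $w(x_0-1)\ge w(x_0)=0$. Summing over $y\ge x$ and using (5), we find

$$d(x-1)-d(x)\ge\mu\sum_{y\ge x}w(y)\qquad(x>0). \tag{11}$$

Suppose, for some $x$ with $1\le x\le x_0-1$, that $w\ge0$ on $[x,h]$ and $w(x)\ge w(x+1)$. Since $d(h)=0$, (11) gives $d(x)\ge0$. Hence $w(x-1)\ge w(x)$, and both properties hold at $x-1$. They hold at $x_0-1$, so $w\ge0$ at every $x\ge0$, and everywhere by symmetry.

For a general $v$, the vector $v(x)+v(-x)$ satisfies (6) and is therefore zero. So $v$ is odd and vanishes on $Z$. The non-negative vector $Hv-\mu v$ has zero sum, hence $Hv=\mu v$. By (F1), $v=0$. □

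*Proof of theorem 3.1.* (i) By section 2 the limit is $f+\ell$, with $\ell$ affine and non-negative. Lemmas 3.1 and 3.2 exclude $\ell=0$.

(ii) Put $b=a+1$ and let $\delta_y$ be the unit vector at $y$. We look for $v\ne0$ and $0<\mu\le\mu_1$ such that

$$v(\pm b)=0,\qquad v(x)\ge0\ \ (|x|\ge b),\qquad Hv=\mu v+\rho(\delta_b+\delta_{-b}),\quad\rho\ge0. \tag{12}$$

If $\varphi(b)=0$, take $v=\varphi$. Otherwise $\varphi(b)>0$. Let $\mu$ be the minimum of $\|Dv\|^2/\|v\|^2$ over the non-zero even vectors with $v(b)=0$. The trial vector $\varphi-\varphi(b)$ shows that $\mu\le\mu_1$.

In this class $v$ is determined by $Dv$. If $Dv\ge0$, convexity gives $v\le0$ for $|x|\le b$ and $v\ge0$ for $|x|\ge b$. So each $v(x)$ is a linear function of $Dv$ whose coefficients have one sign, and replacing $Dv$ by $|Dv|$ does not decrease $|v(x)|$. We may therefore choose a minimizer with $Dv\ge0$.

Its Euler equation is the one in (12), for some real $\rho$. The scalar product with $\varphi$ gives

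$$2\rho\,\varphi(b)=(\mu_1-\mu)\langle v,\varphi\rangle=\frac{\mu_1-\mu}{\mu_1}\langle Dv,D\varphi\rangle\ge0,$$

which establishes (12).

Since $\tau\mu<1$, the vectors $u^k=f+\varepsilon(1-\tau\mu)^kv$ are non-negative for small $\varepsilon>0$. By (12) they satisfy the iteration, the projection removing exactly the term containing $\rho$. They converge to $f$. □

The theorem gives the following statement in terms of pixels.

**Corollary 3.1.** *Let $N\ge5K$ and suppose that $\mathbf f\ge0$ vanishes at all pixels farther than $(N-5K)/4$ from the centre of the field. Then $\mathbf f_+^\dagger=\mathbf f$. For every $\mathbf f^{(0)}\ge0$ different from $\mathbf f$, the limit of (2) is at least $\mathbf f$ at every pixel and has strictly larger flux.*

*Proof.* The centre of each chain is within $K/2$ pixels of the centre of the field, and $MK>N+K$. Hence on each chain the sky is supported in $|x|\le M/4-1$. By lemma 2.1 it vanishes for $|x|\ge a$. Apply theorem 3.1(i) to a chain on which $\mathbf f^{(0)}\ne\mathbf f$. □

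By the last statement of lemma 2.1, the central 55% of the field is allowed when $N/K$ is large enough. The phenomenon also occurs in fields containing many sources.

**Theorem 3.2.** *For each integer $R\ge1$ there is $L_1=L_1(R,\tau)\ge2$ with the following property. Suppose that the support of $f\ge0$ is covered by any number of intervals of $R$ points. Suppose also that these intervals, enlarged by $L_1$ points on each side, are disjoint and contained in the chain. Then the conclusion of theorem 3.1(i) holds.*

*Proof.* By lemma 3.1 it suffices to show that the complement of the intervals is rigid. Suppose that this fails for arbitrarily large $L_1$, and take in each case a non-zero solution $v$ of (6).

On at least one enlarged interval, $v$ has non-positive sum and does not vanish identically. Translate the corresponding original interval to $J=\{0,\dots,R-1\}$ and normalize so that $\sum_J|v|=1$. The $\ell^1$ norm of $v$ on the enlarged interval is then at most 2.

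Along a subsequence the values of $\mu$ converge, and the vectors converge pointwise to a non-zero $v\in\ell^1(\mathbb Z)$. It satisfies $Hv\ge\mu v$ with $\mu\ge0$, it is non-negative outside $J$, and $\Phi(v)\le0$ by Fatou's lemma. Repeated use of (F2), starting from $[R,\infty)$, gives $v\ge0$ everywhere. Hence $v=0$, a contradiction. □

To see the size of the effect, take the parameters $N=128$, $K=37$, $\tau=0.1$ of [1]. Place a point source of unit flux at the centre of one of the chains with $M=5$, and start from zero.

The error has the form $(\alpha,0,\beta,0,\alpha)$ for $k\le5$, and it evolves by $\alpha\mapsto0.9\alpha-0.1\beta$, $\beta\mapsto0.4\beta-0.2\alpha$, from $(\alpha,\beta)=(0,-1)$. At $k=5$ we have $\alpha=0.12479$ and $\beta=-0.05274$, so that $\Phi(e^5)=0.19684$. The sixth step needs no projection.

On even vectors of zero sum one has $B^2=0.7B+0.2I$. The unprojected iterates from $k=5$ onwards therefore satisfy

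$$u^{k+2}=0.7u^{k+1}+0.2u^k+0.1(f+0.039368).$$

They remain non-negative and converge to $f+0.039368$. The restoration has four ghosts, at multiples of $K$ from the star, and 19.7% too much flux. The solution $\mathbf f_+^\dagger$ has neither defect.

## 4. The growth of the flux

**Theorem 4.1.** *For each integer $R\ge1$ there are positive constants $c,C,\eta,k_1,L_0$, depending only on $R$ and $\tau$, with the following property. Let $\mathbf f\ge0$ be supported in a block of $RK$ consecutive pixels, with at least $LK$ pixels of the field on each side, where $L\ge L_0$ is an integer. If $\mathbf f^{(0)}=0$, then for all $k\ge k_1$*

$$\Phi(\mathbf f^{(k)})\ge c\,\min\{k^{1/44},L^{1/12}\}\,\Phi(\mathbf f), \tag{13}$$

$$\|\mathbf f^{(k)}-\mathbf f\|\le C\,\min\{k,L\}^{-\eta}\,\|\mathbf f\|. \tag{14}$$

It is enough to prove both estimates on each chain. We now label the chain by integers, so that $f$ is supported in $J=\{0,\dots,R-1\}$, with at least $L$ points on each side.

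The support of $e^k$ widens by at most two points on each side per step. Hence the iterates coincide with those on $\mathbb Z$ for $k\le L/2$. In appendix B we prove that $\|e^k\|\le Ck^{-\eta}\|f\|$ on $\mathbb Z$ for $k\ge1$. Since $\|e^k\|$ is non-increasing, (14) follows, for all $k\ge1$.

For (13) we first show that the flux overshoots, and then that any overshoot is amplified.

**Lemma 4.1.** *There are $k_1\ge1$ and $\delta>0$, depending only on $R$ and $\tau$, such that the iteration on $\mathbb Z$ started at zero satisfies $\Phi(e^{k_1})\ge\delta$ for every $f\ge0$ supported in $J$ with $\Phi(f)=1$.*

*Proof.* These skies form a compact set, and $\Phi(e^k)$ is continuous in $f$ and non-decreasing in $k$. It therefore suffices to show, for each $f$, that $\Phi(e^k)>0$ for some $k$.

Suppose not. Since $e^k\ge0$ outside $J$, we have $\|e^k\|_1\le2\sqrt R\,\|e^k\|$. We use the frequency splitting of Nash [13]. The Fourier transform of $e^k$ is bounded by $\|e^k\|_1$, so the frequencies $|\omega|\le\pi/(8R)$ carry at most half of $\|e^k\|^2$. Consequently

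$$\|De^k\|^2\ge8\sin^4\!\Big(\frac{\pi}{16R}\Big)\|e^k\|^2.$$

By (4), $e^k$ tends to zero exponentially in $\ell^2$, and hence in $\ell^1$.

Define $v_0^k=e^k$ and $v_{j+1}^k=\sum_{i\ge k}v_j^i$. For each $j$, the sequence $v_j^k$ decays exponentially in $\ell^1$, is non-negative outside $J$, and satisfies $\Phi(v_j^k)\le0$ and $v_j^{k+1}\ge Bv_j^k$. The last inequality, at level $j+1$, says that

$$\tau Hv_{j+1}^k\ge v_j^k.$$

By (F2) and induction on $j$, we have $v_j^k\ge0$ on $[R-2j,\infty)$. For $2j\ge R$ it follows that $v_j^k\ge0$ everywhere, so $v_j^k=0$ for all $k$. Taking $j$ differences in $k$ gives $e^0=0$, whereas $e^0=-f$. □

The amplification is detected by the following weight.

**Lemma 4.2.** *Let $\gamma=1/44$ and*

$$\psi(x,t)=t^{-\gamma}(1+x^4/t)^{-5},\qquad t_k=t_*+4920\,\tau(k-k_1),\qquad\psi_k=\psi(\cdot,t_k).$$

*For all sufficiently large $t_*$ and all $k\ge k_1$, the vector $r_k=B\psi_{k+1}-\psi_k$, computed on $\mathbb Z$, satisfies $0\le r_k\le Ct_k^{-1-\gamma}$, with $C$ independent of $k$ and $t_*$.*

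*Proof.* Put $y=x^4/(t+x^4)\in[0,1)$. Differentiation gives

$$\frac{t\,\partial_t\psi}{\psi}=5y-\gamma,\qquad\frac{t\,\partial_x^4\psi}{\psi}=120(1-y)(-1+204y-2016y^2+3584y^3).$$

The second expression equals

$$120\,\big\{-1+205y+y^2\,[(1-y)(3584y-2016)-204]\big\}.$$

Since $(1-y)(3584y-2016)\le171.5$, it is at most $-120+24600y$. Hence

$$4920\,\partial_t\psi-\partial_x^4\psi\ge(120-4920\gamma)\,\psi/t\ge8\psi/t, \tag{15}$$

and the left-hand side is also at most $C\psi/t$.

We have $|\partial_t^2\psi|\le Ct^{-2}\psi$ and $|\partial_x^6\psi|\le Ct^{-3/2}\psi$. For $t\ge1$ the first derivatives of $\log\psi$ are bounded, so $\psi$ changes by a bounded factor under bounded shifts of its arguments. Taylor's formula at $(x,t_{k+1})$ thus gives

$$r_k=\tau(4920\,\partial_t\psi-\partial_x^4\psi)+O(t_{k+1}^{-3/2}\psi),$$

uniformly in $x$. For large $t_*$ the remainder is smaller than the main term. Since $\psi\le t^{-\gamma}$, the lemma follows. □

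*Proof of (13).* By homogeneity we may take $\Phi(f)=1$. Then $\|e^k\|\le1$ for all $k$. Assume $L\ge2k_1$ and put $Q_k=\langle e^k,\psi_k\rangle$, the sum being over the chain. Since $\psi>0$ and $B$ is symmetric, (3) gives

$$Q_{k+1}\ge\langle e^k,B\psi_{k+1}\rangle.$$

The vector $B\psi_{k+1}$, computed on the chain, agrees with that computed on $\mathbb Z$ except at the two outermost points on each side. There the discrepancy is a fixed combination of second differences of $\psi_{k+1}$ at points with $|x|\ge L$. Because $|\partial_x^2\psi|\le Ct^{5-\gamma}|x|^{-22}$, it is at most $Ct_{k+1}^{5-\gamma}L^{-22}$.

Outside $J$ both $e^k$ and $r_k$ are non-negative. On $J$ we use (14) and lemma 4.2. Summing over the steps, we get

$$Q_k\ge Q_{k_1}-C\sum_{j\ge k_1}t_j^{-1-\gamma}\big(j^{-\eta}+L^{-\eta}\big)-Ck\,t_k^{5-\gamma}L^{-22}, \tag{16}$$

where $C$ depends only on $R$ and $\tau$.

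The vector $e^{k_1}$ has bounded norm and bounded support. Hence $t_*^\gamma Q_{k_1}\to\Phi(e^{k_1})\ge\delta$ as $t_*\to\infty$, uniformly in $f$ and $L$. Moreover, $t_*^\gamma\sum_jt_j^{-1-\gamma}$ stays bounded, and splitting the sum at $j=t_*^{1/2}$ shows that $t_*^\gamma\sum_jt_j^{-1-\gamma}j^{-\eta}\to0$. We can therefore fix $t_*$, depending only on $R$ and $\tau$, so that

$$Q_{k_1}-C\sum_{j\ge k_1}t_j^{-1-\gamma}j^{-\eta}\ge\tfrac34\,\delta\,t_*^{-\gamma}.$$

For $k\le L^{11/3}$ the remaining terms of (16) are $O(L^{-\eta}+L^{-1/12})$, because $\tfrac{11}{3}(6-\gamma)-22=-\tfrac1{12}$. Thus, for $L\ge L_0$ and $k_1\le k\le L^{11/3}$,

$$\tfrac12\,\delta\,t_*^{-\gamma}\le Q_k\le\langle u^k,\psi_k\rangle\le t_k^{-\gamma}\,\Phi(u^k).$$

This gives $\Phi(u^k)\ge ck^{1/44}$ in that range. For larger $k$ we use the monotonicity of the flux and $\tfrac{11}{3}\cdot\tfrac1{44}=\tfrac1{12}$. □

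Letting $k\to\infty$, and applying the Cauchy–Schwarz inequality to (14) on each chain, we obtain for $\mathbf f\ne0$

$$cL^{1/12}\le\frac{\Phi(\mathbf f^{(\infty)})}{\Phi(\mathbf f)}\le1+C\,q^{1/2}L^{-\eta}. \tag{17}$$

For a source in the middle of the field, $L$ is comparable with $q$, and both bounds are powers of $q$. The excess does not merely accumulate in the unobserved borders. It is affine on each chain, so a fraction $(M-2)/M$ of it lies in the observation region $K<n\le K+N$.

**Remark 4.1.** The effect is due to nodding. With chopping alone, $D$ is a first difference, $B$ has non-negative entries, and the iteration preserves order. On each chain, the iterates started at zero then stay below the fixed point $f-\min f$. They must converge to it, since it is the smallest non-negative solution. In that case the presumption of [1] is correct, and the flux never exceeds its true value.

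## 5. Concluding remarks

For a sky confined to the central part of the field, or made of well separated sources of bounded width away from the edges, the non-negative solution of minimal norm is exact. The projected Landweber method cannot reach it from any other non-negative starting point. Its limit contains additional light, spread along the chains through the sources in the form of ghosts. By theorem 4.1, this light can exceed that of the source by an arbitrary factor while the Euclidean error is arbitrarily small.

The remedy is therefore to change the iteration. One known possibility is the dual gradient method [14],

$$\mathbf y^{(k+1)}=\mathbf y^{(k)}+\tau\mathbf A^T(\mathbf g-\mathbf AP_+\mathbf y^{(k)}),\qquad\mathbf y^{(0)}=0,$$

which is designed to give $P_+\mathbf y^{(k)}\to\mathbf f_+^\dagger$. It has the same cost per step as (2), but it remembers the negative values instead of discarding them.

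We have not treated noisy data. We also do not claim that the exponents in (13) are sharp; the exact rate of growth in (17) remains open.

## Appendix A

Here we prove lemma 2.1. The positive eigenvalues of $H$ are those of $DD^T$, whose diagonal entries equal 6. Hence $\mu_1\le6$.

We check the classical fact that $(DD^T)^{-1}$ has positive entries. Let $DD^Td=r\ge0$, $r\ne0$, and put $w=D^Td$. This vector is convex, non-zero and orthogonal to the affine vectors. By orthogonality it must change sign at least twice. Hence $w(\pm h)>0$, and $w$ is negative exactly on an interval $[p,p']$. Now

$$d(x)=\sum_{y<x}(x-y)w(y)=\sum_{y>x}(y-x)w(y).$$

Thus $d$ is positive on $(-h,p]$ and on $[p',h)$, and it is concave in between. So $d>0$.

By Perron's theorem, $\mu_1$ is a simple eigenvalue of $DD^T$, with a positive and therefore even eigenvector $d$. The vector $\varphi=D^Td/\mu_1$ is even, has zero sum, and satisfies $D\varphi=d>0$ and $H\varphi=\mu_1\varphi$.

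Extend $\varphi$ by linear interpolation and let $\bar x$ be the mean of $|x|$ over the chain. For $M\ge5$, $|x|$ takes at least three values, so Jensen's inequality is strict and gives $\varphi(\bar x)<0$. We have $\bar x=M/4$ for even $M$ and $\bar x=M/4-1/(4M)$ for odd $M$. No point of the chain lies in $(\bar x,M/4]$, which proves the bound on $a$.

Finally, write $\mu_1^{1/4}=2\sin(\alpha/2)=2\sinh(\beta/2)$. The even solutions of the difference equation for $d$ are combinations of $\cos\alpha x$ and $\cosh\beta x$. A theorem of Parter [15] states that $M^4\mu_1\to\kappa^4$, where $\kappa=4.730\ldots$ is the least positive root of $\cos\kappa\cosh\kappa=1$. (This constant should replace $\pi^4$ in equation (21) of [1].) Thus $M\alpha\to\kappa$ and $M\beta\to\kappa$. Imposing $d(h)=0$ and taking a second difference, we find that $\varphi$ is proportional to

$$\frac{\cos\alpha x}{\cos\alpha h}+\frac{\cosh\beta x}{\cosh\beta h}.$$

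In the variable $s=x/M$ this converges uniformly to $\cos(\kappa s)/\cos(\kappa/2)+\cosh(\kappa s)/\cosh(\kappa/2)$. The limit is strictly increasing on $[0,1/2]$ and vanishes at $s\approx0.276$. Hence $2a/M$ tends to approximately $0.552$. □

## Appendix B

Here we prove that $\|e^k\|\le Ck^{-\eta}\|f\|$ for the iteration on $\mathbb Z$. For finitely supported $e$ put $W(e)=\sum_x(1+x^4)e(x)^2$. We need the two inequalities

$$W(Be)\le W(e)+C_1\|e\|^2,\qquad\|e\|^4\le C_2\,W(e)\,\|De\|^2. \tag{B1}$$

For the first, let $G(\omega)$ be the Fourier transform of $e$ and put $s=\sin(\omega/2)$. The symbol of $B$ is $b=1-16\tau s^4$. It satisfies $1-b^2\ge cs^4$, $|b'|\le C|s|^3$ and $|b''|\le Cs^2$. Now

$$|(bG)''|^2=b^2|G''|^2+2bb'(|G'|^2)'+2bb''\,\mathrm{Re}(G''\bar G)+|2b'G'+b''G|^2.$$

We integrate over a period, integrating the second term by parts, and use

$$\int s^2|G'|^2=\tfrac12\int(s^2)''|G|^2-\mathrm{Re}\int s^2G''\bar G.$$

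This gives

$$\int|(bG)''|^2\le\int|G''|^2-c\int s^4|G''|^2+C\int\big(s^2|G''||G|+|G|^2\big)\le\int|G''|^2+C_1\int|G|^2.$$

The first inequality follows from Parseval's identity and $\|Be\|\le\|e\|$.

For the second, summation by parts gives

$$\|e\|^2=-\sum_xx\,[e(x+1)^2-e(x)^2]\le2\,\|\nabla e\|\,\|(1+|x|)e\|.$$

It remains to insert $\|\nabla e\|^2\le\|e\|\,\|De\|$ and $\|(1+|x|)e\|^2\le C\|e\|\,W(e)^{1/2}$.

Now put $E_k=\|e^k\|^2$ and $U_k=W(e^0)+C_1\sum_{j<k}E_j$, assuming $f\ne0$. By (3) and (B1), $W(e^k)\le U_k$. By (4) and (B1), there is $c_1>0$ such that

$$E_{k+1}\le E_k\exp(-c_1E_k/U_k),\qquad U_{k+1}\le U_k\exp(C_1E_k/U_k).$$

With $\theta=c_1/C_1$, the product $E_kU_k^\theta$ is therefore non-increasing. Since $E_k$ is non-increasing, $U_k\ge C_1kE_k$. Also $U_0\le(1+R^4)E_0$. Hence

$$E_k^{1+\theta}\le Ck^{-\theta}E_0^{1+\theta},$$

which is the required estimate with $\eta=\theta/(2+2\theta)$. □

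## References

[1] Bertero M, Boccacci P, Di Benedetto F and Robberto M 1999 Restoration of chopped and nodded images in infrared astronomy *Inverse Problems* **15** 345

[2] Eicke B 1992 Iteration methods for convexly constrained ill-posed problems in Hilbert space *Numer. Funct. Anal. Optim.* **13** 413–29

[3] Bertero M, Boccacci P and Robberto M 2000 Wide-field imaging at mid-infrared wavelengths: reconstruction of chopped and nodded data *Publ. Astron. Soc. Pac.* **112** 1121

[4] Bertero M, Boccacci P, Custo A, De Mol C and Robberto M 2003 A Fourier-based method for the restoration of chopped and nodded images *Astron. Astrophys.* **406** 765–72

[5] Bertero M, Boccacci P and Robberto M 2003 Inversion of second-difference operators with application to infrared astronomy *Inverse Problems* **19** 1427

[6] Lenzen F, Scherzer O and Schindler S 2005 Robust reconstruction from chopped and nodded images *Astron. Astrophys.* **443** 1087–93

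[7] Cai J-F, Chan R, Shen L and Shen Z 2008 Restoration of chopped and nodded images by framelets *SIAM J. Sci. Comput.* **30** 1205–27

[8] Bauschke H H and Borwein J M 1994 Dykstra's alternating projection algorithm for two sets *J. Approx. Theory* **79** 418–43

[9] Novaga M and Okabe S 2013 Regularity of the obstacle problem for the parabolic biharmonic equation, arXiv:1311.6569

[10] Barbatis G and Gazzola F 2012 Higher order linear parabolic equations, arXiv:1212.5099

[11] Keita S, Beljadid A and Bourgault Y 2020 Mass-conservative and positivity preserving second-order semi-implicit methods for high-order parabolic equations, arXiv:2010.11913

[12] Kamin S, Peletier L A and Vázquez J L 1991 On the Barenblatt equation of elasto-plastic filtration *Indiana Univ. Math. J.* **40** 1333–62

[13] Nash J 1958 Continuity of solutions of parabolic and elliptic equations *Amer. J. Math.* **80** 931–54

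[14] Jin Q 2022 Convergence rates of a dual gradient method for constrained linear ill-posed problems *Numer. Math.* **151** 841–71

[15] Parter S V 1961 Extreme eigenvalues of Toeplitz forms and applications to elliptic difference equations *Trans. Amer. Math. Soc.* **99** 153–92
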